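\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}

\begin{document}
\title{\bf Inference for nonstationary time series of counts:\\ a short proof by change of measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
We consider a count process that follows a Poisson autoregression of infinite order after a time $k^*$ and is arbitrary up to that time. Kengne and Ngongo (2020) proved that the maximum likelihood estimator is strongly consistent and asymptotically normal, by coupling the process with its stationary regime. We give a shorter proof. An identity for Poisson probabilities shows that the law of the observations has the same null sets as the stationary law, and as the law of the model started from zero. The ergodic theorem applies under the first of these two laws, and the score is an exact martingale under the second. No coupling and no earlier result on the estimator are needed, and the assumptions are slightly weakened.

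\section{Introduction}

Let $Y=(Y_t)_{t\in\Z}$ be a process of counts, $\mathcal F_t=\sigma(Y_s,\ s\le t)$, and suppose that
\begin{equation}\label{model}
Y_t\,|\,\mathcal F_{t-1}\sim\mathrm{Poisson}\big(f_{\theta^*}(Y_{t-1},Y_{t-2},\dots)\big)\qquad\text{for all } t>k^*.
\end{equation}
The family $(f_\theta)$ is known and is indexed by a compact set $\Theta\subset\R^d$. No model is imposed on $(Y_t)_{t\le k^*}$. This is the situation after a structural break, where the old regime enters every later intensity and the observations are in general not stationary.

\medskip

For stationary observations, the maximum likelihood estimator (MLE) of $\theta^*$ was studied by Doukhan and Kengne (2015) \cite{DK}. The main result of Kengne and Ngongo (2020) \cite[Theorems 3.1 and 3.2]{KN} is that it remains strongly consistent and asymptotically normal under (\ref{model}). Their proof, the only one we know of, first bounds all the moments of $Y$ by induction. It then couples $Y$ with a stationary solution $\tilde Y$ and obtains a rate for $\E|Y_t-\tilde Y_t|$ by a second induction. A series criterion turns this rate into an almost sure approximation of the likelihood. Further approximations are needed for the score, the Hessian and the information matrix, and the stationary theory of \cite{DK} concludes.

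\medskip

In this work, we compare the probabilities that two pasts give to the \emph{same} trajectory. Along a common trajectory, the intensities differ only through the counts before the break. The error therefore does not feed back into the process, and there is no recursion to solve. If the differences of intensity are square summable, the two laws have the same null sets. This lets us prove each limit theorem under the most convenient law. Apart from the existence of $\tilde Y$, whose short proof is recalled, the only outside results used are the ergodic theorem and the martingale central limit theorem.

\medskip

The ingredients have a long history. Square summability as a criterion for absolute continuity is due to Kakutani (1948) \cite{Kak} and Kabanov {\it et al.} (1977) \cite{KLS}. Johansson {\it et al.} (2007) \cite{JOP} applied it to chains of infinite order in order to prove uniqueness of the stationary law. Gallesco and Takahashi (2020) \cite{GT} and Gallesco {\it et al.} (2025) \cite{GGT} treated Poisson kernels through the $\chi^2$ divergence. In particular, the identity (\ref{chi}) and the condition (\ref{tails}) below appear in \cite[Section 4.6]{GGT}, for a model with bounded intensity. Lemma \ref{equiv} is an elementary instance of this principle. Absolute continuity also serves to handle the initial law of a hidden Markov model in Douc {\it et al.} (2011) \cite{DMOH}. The truncation step in Lemma \ref{lln} is the argument of Maker (1940) \cite{Mak}, and the transfer of a weak limit to an absolutely continuous law is that of R\'enyi (1958) \cite{Ren}. Our contribution is to show that these ideas replace the whole approximation study of \cite{KN}.

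\medskip

Section 2 lists the assumptions and Section 3 states the theorems. Section 4 contains some remarks, and Section 5 the proofs.

\section{Assumptions and examples}

\subsection{Assumptions}

After a shift of time, $k^*=0$. Our notation is as follows.
\begin{enumerate}
\item $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$.
\item $\|\cdot\|$ is the sum of the absolute values of the entries, $\|g\|_\Theta=\sup_{\theta\in\Theta}\|g(\theta)\|$, and $u'$ is the transpose of $u$.
\item $\partial$ and $\partial^2$ are the gradient and the Hessian in $\theta$, and $\partial^0f_\theta=f_\theta$.
\item $X_t=(Y_t,Y_{t-1},\dots)$ and $f^t_\theta=f_\theta(X_{t-1})$.
\end{enumerate}
The function $f_\theta(x)$ is measurable in $x\in(\R^+)^\N$ and twice continuously differentiable in $\theta$. The next four assumptions are those of \cite{KN}.

\medskip
\noindent{\bf Assumption A$_i(\Theta)$} ($i=0,1,2$): $\|\partial^if_\theta(0)\|_\Theta<\infty$, and for all $x,z\in(\R^+)^\N$,
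\[
\|\partial^if_\theta(x)-\partial^if_\theta(z)\|_\Theta\le\sum_{j\ge1}\alpha^{(i)}_j|x_j-z_j|,
\]
where the $\alpha_j^{(i)}\geq 0$ have a finite sum. For $i=0$, this sum is less than $1$.

\medskip
\noindent{\bf Assumption D$(\Theta)$}: $f_\theta(x)\ge\underline c$ for all $\theta$ and $x$, where $\underline c>0$ is a constant.

\medskip
\noindent{\bf Assumption Id$(\Theta)$}: if $f^t_{\theta_1}=f^t_{\theta_2}$ a.s.\ for some $t\ge1$, then $\theta_1=\theta_2$.

\medskip
\noindent{\bf Assumption Var$(\Theta)$}: for $\theta\in\Theta$ and $t\ge1$, the only $u\in\R^d$ with $u'\partial f^t_\theta=0$ a.s.\ is $u=0$.

\medskip
\noindent On the past and on the memory of the model, we require
\begin{equation}\label{past}
\sup_{t\le0}\E Y_t^2<\infty
\end{equation}
and
\begin{equation}\label{tails}
\sum_{t\ge1}\Big(\sum_{j\ge t}\alpha^{(0)}_j\Big)^2<\infty.
\end{equation}
In \cite{KN}, the past has bounded moments of every order, and $\alpha_j^{(i)}=O(j^{-\gamma})$ for some $\gamma>3/2$. The terms of (\ref{tails}) are then $O(t^{2-2\gamma})$, so both (\ref{past}) and (\ref{tails}) hold.

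\medskip

Under A$_0(\Theta)$, there is a stationary ergodic process $\tilde Y$, with finite moments of all orders, that satisfies (\ref{model}) for every $t\in\Z$; see \cite{DFT,DW}, or the last paragraph of Section 5. We define $\tilde X_t$ and $\tilde f^t_\theta$ from $\tilde Y$ in the same way as $X_t$ and $f_\theta^t$ from $Y$.

\subsection{Examples}

For the linear model $f_\theta(x)=\phi_0(\theta)+\sum_{j\ge1}\phi_j(\theta)x_j$, one can take $\alpha^{(i)}_j=\|\partial^i\phi_j\|_\Theta$. (Here $f_\theta$ is considered where the series converge, which is a.s.\ the case for all the sequences met below.) The INGARCH models have geometrically decreasing coefficients and so satisfy (\ref{tails}). So do coefficients of exact order $j^{-3/2}/\log j$, which are not $O(j^{-\gamma})$ for any $\gamma>3/2$.

\section{Likelihood inference}

Only $Y_1,\dots,Y_n$ are observed, and the unknown past is replaced by zeros. With $\widehat f^t_\theta=f_\theta(Y_{t-1},\dots,Y_1,0,\dots)$, the log-likelihood is, up to a constant,
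\[
\widehat L_n(\theta)=\sum_{t=1}^n\big(Y_t\log\widehat f^t_\theta-\widehat f^t_\theta\big).
\]
The MLE $\widehat\theta_n$ is any measurable maximizer of $\widehat L_n$ on $\Theta$. The first theorem gives its strong consistency.

\begin{Theo}\label{cons}
If A$_0(\Theta)$, D$(\Theta)$, Id$(\Theta)$, (\ref{past}) and (\ref{tails}) hold, then
\[
\widehat\theta_n\xrightarrow[n\to\infty]{a.s.}\theta^*.
\]
\end{Theo}

The limit law involves the information matrix of the stationary regime. This matrix and its estimator are
\[
\widetilde\Sigma=\E\Big(\frac{\partial\tilde f^0_{\theta^*}\,(\partial\tilde f^0_{\theta^*})'}{\tilde f^0_{\theta^*}}\Big),
\qquad
\widehat\Sigma_n=\frac1n\sum_{t=1}^n\frac{\partial\widehat f^t_\theta\,(\partial\widehat f^t_\theta)'}{\widehat f^t_\theta}\bigg|_{\theta=\widehat\theta_n}.
\]

\begin{Theo}\label{an}
Suppose in addition that $\theta^*$ is interior to $\Theta$ and that A$_1(\Theta)$, A$_2(\Theta)$ and Var$(\Theta)$ hold. Then $\widetilde\Sigma$ is positive definite, $\widehat\Sigma_n\to\widetilde\Sigma$ a.s., and
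\[
\sqrt n\,(\widehat\theta_n-\theta^*)\xrightarrow[n\to\infty]{\mathcal D}\mathcal N(0,\widetilde\Sigma^{-1}).
\]
\end{Theo}

\section{Concluding remarks}

Theorems \ref{cons} and \ref{an} contain Theorems 3.1 and 3.2 of \cite{KN}. They ask for only two moments of the past, and for no rate of decay of $\alpha^{(1)}_j$ and $\alpha^{(2)}_j$. Assumptions Id$(\Theta)$ and Var$(\Theta)$ concern the observed process, whereas the limiting likelihood involves $\tilde Y$. The passage from one to the other is left implicit in \cite{KN} and is supplied by Lemma \ref{ident}. The sequential change-point procedure, which \cite{KN} develops as an application, is not revisited here.

\section{Proofs of main results}

Throughout this section, A$_0(\Theta)$, D$(\Theta)$, (\ref{past}) and (\ref{tails}) are in force.

\paragraph{Change of measure.}
Let $P$ and $\tilde P$ be the laws of $(Y_t)_{t\ge1}$ and $(\tilde Y_t)_{t\ge1}$ on $\N_0^\N$, and put $p(k;a)=e^{-a}a^k/k!$. For a fixed past $x=(x_1,x_2,\dots)$, let $P_x$ be the law on $\N_0^\N$ under which the first $n$ coordinates equal $w=(w_1,\dots,w_n)$ with probability
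\begin{equation}\label{Px}
P_x(w)=\prod_{t=1}^n p\big(w_t;f_{\theta^*}(w_{t-1},\dots,w_1,x)\big)>0.
\end{equation}
In particular, $P_0$ is the law of the model started from the zero past. By (\ref{model}), the conditional law of $(Y_t)_{t\ge1}$ given $X_0$ is $P_{X_0}$, and likewise for $\tilde Y$. Hence
\begin{equation}\label{mix}
P(A)=\E P_{X_0}(A),\qquad \tilde P(A)=\E P_{\tilde X_0}(A).
\end{equation}
When we work under one of these laws, $Y_1,Y_2,\dots$ denote the coordinates.

\begin{lem}\label{equiv}
The laws $P$, $\tilde P$ and $P_0$ have the same null sets.
\end{lem}

\begin{proof}
For $a,b>0$, the exponential series gives
\begin{equation}\label{chi}
\sum_{k\ge0}\frac{p(k;a)^2}{p(k;b)}=e^{-2a+b+a^2/b}=e^{(a-b)^2/b}.
\end{equation}
Whatever $w$ is, the $t$-th intensities in $P_x(w)$ and $P_0(w)$ are at least $\underline c$ and differ by at most
\[
\delta_t(x)=\sum_{j\ge t}\alpha^{(0)}_jx_{j-t+1}.
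\]
Suppose that $K(x):=\sum_{t\ge1}\delta_t(x)^2/\underline c$ is finite. Summing over $w_n$, then $w_{n-1}$, and so on, we get from (\ref{chi})
\[
\sum_{w\in\N_0^n}\frac{P_x(w)^2}{P_0(w)}\le e^{K(x)}.
\]
By the Cauchy--Schwarz inequality, $P_x(A)^2\le e^{K(x)}P_0(A)$ for every event $A$ that depends on finitely many coordinates. This inequality is preserved by monotone limits, so it holds for all events. The same argument applies with $P_x$ and $P_0$ exchanged. Thus $P_x$ and $P_0$ have the same null sets.

By Minkowski's inequality, $\E\,\delta_t(X_0)^2\le\big(\sum_{j\ge t}\alpha_j^{(0)}\big)^2\sup_{s\le0}\E Y_s^2$. So $\E K(X_0)<\infty$ by (\ref{past}) and (\ref{tails}), and in the same way $\E K(\tilde X_0)<\infty$. The lemma follows from (\ref{mix}).
\end{proof}

\paragraph{Law of large numbers and identification.}
A single lemma covers all the averages we need. Let $q\in\{0,2\}$ and assume A$_i(\Theta)$ for $i\le q$. The vector $J_\theta(x)=(\partial^if_\theta(x))_{0\le i\le q}$ takes its values in the closed set $V$ of vectors whose first entry is at least $\underline c$.

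\begin{lem}\label{lln}
Let $g:\N_0\times V\to\R$ be continuous, with $|g(y,v)|\le C(1+y+\|v\|)^r$ for some $C,r>0$. Then, almost surely under both $P$ and $P_0$,
\[
\frac1n\sum_{t=1}^ng\big(Y_t,J_\theta(Y_{t-1},\dots,Y_1,0,\dots)\big)\longrightarrow\E\,g\big(\tilde Y_0,J_\theta(\tilde X_{-1})\big)
\]
uniformly in $\theta\in\Theta$. In particular, the limit is continuous in $\theta$.
\end{lem}

\begin{proof}
This convergence is an event in $\N_0^\N$, so by Lemma \ref{equiv} it suffices to prove it for $\tilde Y$. Set
\[
G_t(\theta)=g\big(\tilde Y_t,J_\theta(\tilde X_{t-1})\big),\qquad
G_{t,k}(\theta)=g\big(\tilde Y_t,J_\theta(\tilde Y_{t-1},\dots,\tilde Y_{t-k},0,\dots)\big),
\]
and $\Delta_{t,k}=\sup_{m\ge k}\|G_{t,m}-G_t\|_\Theta$. The terms to be averaged are the $G_{t,t-1}$.

Let $a_j=\sum_{i\le q}\alpha^{(i)}_j$. By Minkowski's inequality, $W=\|J_\theta(0)\|_\Theta+\sum_{j\geq 1}a_j\tilde Y_{-j}$ has moments of all orders. Uniformly in $\theta$, the values of $J_\theta$ in $G_0$ and $G_{0,k}$ have norm at most $W$, and they differ by at most $\sum_{j>k}a_j\tilde Y_{-j}$, which tends to $0$ a.s. Since $g$ is uniformly continuous on compact sets, $\Delta_{0,k}\to0$ a.s. Moreover, $\|G_0\|_\Theta$ and all the $\|G_{0,k}\|_\Theta$ are bounded by the integrable variable $C(1+\tilde Y_0+W)^r$. By the ergodic theorem and dominated convergence, a.s.,
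\[
\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\|G_{t,t-1}-G_t\|_\Theta\le\lim_{n\to\infty}\frac1n\sum_{t=1}^n\Delta_{t,k}=\E\Delta_{0,k}\xrightarrow[k\to\infty]{}0.
\]
Finally, $(G_t)$ is a stationary ergodic sequence of continuous functions on a compact set, with $\E\|G_0\|_\Theta<\infty$. For any such sequence, the uniform ergodic theorem \cite{Rao} states that $\|n^{-1}\sum_{t=1}^nG_t-\E G_0\|_\Theta\to0$ a.s.
\end{proof}

\begin{lem}\label{ident}
Let $h$ be a measurable real function with $|h(x)-h(z)|\le\sum_ja_j|x_j-z_j|$, where the $a_j\ge0$ are summable. If $h(\tilde X_{-1})=0$ a.s., then $h(X_0)=0$ a.s.
\end{lem}

\begin{proof}
By stationarity, $h(\tilde Y_n,\dots,\tilde Y_1,\tilde X_0)=0$ a.s. Given $\tilde X_0$, every value of $(\tilde Y_n,\dots,\tilde Y_1)$ has positive probability, by (\ref{Px}). Hence $h(w,\tilde X_0)=0$ a.s.\ for every $w\in\N_0^n$. For any fixed $x\in\N_0^\N$ with $\sum_ja_jx_j<\infty$, it follows that
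\[
|h(x)|=\E\big|h(x)-h(x_1,\dots,x_n,\tilde X_0)\big|\le\sum_{j>n}a_j(x_j+\E\tilde Y_0)\xrightarrow[n\to\infty]{}0.
\]
By (\ref{past}), $X_0$ is a.s.\ such a sequence.
\end{proof}

\paragraph{Proof of Theorem \ref{cons}.}
Apply Lemma \ref{lln} with $q=0$ and $g(y,v)=y\log v-v$. Almost surely, $\widehat L_n/n$ converges uniformly to the continuous function $\mathcal L(\theta)=\E(\tilde Y_0\log\tilde f^0_\theta-\tilde f^0_\theta)$. Since $\E(\tilde Y_0\,|\,\tilde X_{-1})=\tilde f^0_{\theta^*}$,
\[
\mathcal L(\theta^*)-\mathcal L(\theta)=\E\big[\tilde f^0_{\theta^*}(R-1-\log R)\big]\ge0,\qquad\text{where } R=\tilde f^0_\theta/\tilde f^0_{\theta^*}.
\]
Equality forces $R=1$ a.s. Lemma \ref{ident} with $h=f_\theta-f_{\theta^*}$ then gives $f^1_\theta=f^1_{\theta^*}$ a.s., so that $\theta=\theta^*$ by Id$(\Theta)$. Thus $\theta^*$ is the only maximizer of $\mathcal L$. Now
\[
0\le\mathcal L(\theta^*)-\mathcal L(\widehat\theta_n)\le2\,\|\widehat L_n/n-\mathcal L\|_\Theta\longrightarrow0\quad\text{a.s.},
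\]
so every limit point of $(\widehat\theta_n)$ in the compact set $\Theta$ equals $\theta^*$. \qed

\paragraph{Proof of Theorem \ref{an}.}
We use Lemma \ref{lln} with $q=2$. Each function $g$ below is a polynomial in $y$, the entries of $v$ and the inverse of the first entry of $v$. It therefore satisfies the growth condition on $V$.

\medskip
\noindent(i) \emph{The information matrix.}
If $u'\widetilde\Sigma u=0$, then $u'\partial\tilde f^0_{\theta^*}=0$ a.s. Lemma \ref{ident} with $h=u'\partial f_{\theta^*}$ and Var$(\Theta)$ give $u=0$. So $\widetilde\Sigma$ is positive definite. Lemma \ref{lln} and Theorem \ref{cons} give $\widehat\Sigma_n\to\widetilde\Sigma$ a.s. By Lemma \ref{lln} again,
\begin{equation}\label{hess}
-\frac1n\partial^2\widehat L_n(\theta)=\frac1n\sum_{t=1}^n\bigg[\frac{Y_t}{(\widehat f^t_\theta)^2}\,\partial\widehat f^t_\theta(\partial\widehat f^t_\theta)'-\Big(\frac{Y_t}{\widehat f^t_\theta}-1\Big)\partial^2\widehat f^t_\theta\bigg]
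\end{equation}
converges a.s., uniformly in $\theta$, to a continuous limit. At $\theta^*$ this limit is $\widetilde\Sigma$, because $\E(\tilde Y_0\,|\,\tilde X_{-1})=\tilde f^0_{\theta^*}$.

\medskip
\noindent(ii) \emph{The score under $P_0$.}
Fix $u\in\R^d$ and put $\mu_t=\widehat f^t_{\theta^*}$, $b_t=u'\partial\widehat f^t_{\theta^*}$ and $\sigma^2=u'\widetilde\Sigma u$. Then
\[
S_n:=\frac1{\sqrt n}\,u'\partial\widehat L_n(\theta^*)=\frac1{\sqrt n}\sum_{t=1}^n\xi_t,\qquad\text{where }\xi_t=(Y_t-\mu_t)\frac{b_t}{\mu_t}.
\]
Let $\E_0$ denote expectation under $P_0$, and $\mathcal G_t=\sigma(Y_1,\dots,Y_t)$. Under $P_0$, the law of $Y_t$ given $\mathcal G_{t-1}$ is exactly Poisson$(\mu_t)$. Since $\mu_t$ and $|b_t|$ are at most a constant times $1+Y_1+\dots+Y_{t-1}$, each $Y_t$ in turn is square integrable, and so is each $\xi_t$. The $\xi_t$ are thus martingale differences. By Lemma \ref{lln}, $P_0$-a.s.,
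\begin{equation}\label{lyap}
\begin{aligned}
\frac1n\sum_{t=1}^n\E_0(\xi_t^2\,|\,\mathcal G_{t-1})&=\frac1n\sum_{t=1}^n\frac{b_t^2}{\mu_t}\longrightarrow\sigma^2,\\
\frac1{n^2}\sum_{t=1}^n\E_0(\xi_t^4\,|\,\mathcal G_{t-1})&=\frac1{n^2}\sum_{t=1}^n\frac{(1+3\mu_t)\,b_t^4}{\mu_t^3}\longrightarrow0.
\end{aligned}
\end{equation}
For square integrable martingale differences, these two limits imply $S_n\to\mathcal N(0,\sigma^2)$ in law. This is the martingale central limit theorem \cite[Corollary 3.1]{HH}, whose conditional Lindeberg condition follows from the second limit.

\medskip
\noindent(iii) \emph{The score under $P$.}
Condition $P_0$ on an event $B=\{(Y_1,\dots,Y_k)=w\}$. This fixes $\xi_1,\dots,\xi_k$, and changes neither the transition probabilities after time $k$ nor the almost sure limits (\ref{lyap}). So $S_n\to\mathcal N(0,\sigma^2)$ under $P_0(\cdot\,|\,B)$ as well. In other words, for bounded continuous $\varphi$,
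\[
\E_0\big[Z\varphi(S_n)\big]\longrightarrow\E_0[Z]\int\varphi\,d\mathcal N(0,\sigma^2)
\]
when $Z=\mathbf 1_B$. These indicators span a dense subspace of $L^1(P_0)$. Both sides are linear in $Z$ and bounded by $\sup|\varphi|\,\E_0|Z|$, so the convergence holds for every $Z\in L^1(P_0)$. Take $Z=dP/dP_0$, which exists by Lemma \ref{equiv}. Since $u$ is arbitrary, we obtain, under $P$,
\begin{equation}\label{score}
\frac1{\sqrt n}\,\partial\widehat L_n(\theta^*)\xrightarrow[n\to\infty]{\mathcal D}\mathcal N(0,\widetilde\Sigma).
\end{equation}

\medskip
\noindent(iv) \emph{Conclusion.}
By Theorem \ref{cons}, a.s.\ for large $n$, $\widehat\theta_n$ lies in an open ball centred at $\theta^*$ and contained in $\Theta$. Then $\partial\widehat L_n(\widehat\theta_n)=0$, and therefore
\[
\frac1{\sqrt n}\,\partial\widehat L_n(\theta^*)=H_n\sqrt n\,(\widehat\theta_n-\theta^*),\qquad\text{where }
H_n=-\frac1n\int_0^1\partial^2\widehat L_n\big(\theta^*+s(\widehat\theta_n-\theta^*)\big)\,ds.
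\]
The uniform convergence of (\ref{hess}) gives $H_n\to\widetilde\Sigma$ a.s. The theorem follows from (\ref{score}) and Slutsky's lemma. \qed

\paragraph{The stationary regime.}
The existence of $\tilde Y$ is known \cite{DFT,DW} and is also the starting point of \cite{KN}. We recall the contraction argument for completeness. Let $(N_t)_{t\in\Z}$ be independent Poisson processes of rate one, and let $\alpha=\sum_j\alpha^{(0)}_j<1$. Define $Y^{(0)}_t=0$ and
\[
Y^{(m+1)}_t=N_t\big(f_{\theta^*}(Y^{(m)}_{t-1},Y^{(m)}_{t-2},\dots)\big).
\]
Here $N_t$ is independent of its argument, and $\E|N_t(a)-N_t(b)|=|a-b|$. Hence $\E|Y^{(m+1)}_t-Y^{(m)}_t|\le\alpha^mf_{\theta^*}(0)$, and the iterates converge in $L^1$ and a.s.\ to a solution of $\tilde Y_t=N_t(\tilde f^t_{\theta^*})$. This solution is a fixed function of $(N_t,N_{t-1},\dots)$, so it is stationary and ergodic.

For the moments, fix $r\in\N$ and $\beta>1$ with $\alpha\beta<1$. Since $\E N_t(a)^r$ is a monic polynomial of degree $r$ in $a$, there is a constant $C$ such that $\E N_t(a)^r\le(\beta a+C)^r$ for all $a\ge0$. Minkowski's inequality gives
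\[
\|Y_0^{(m+1)}\|_{L^r}\le\alpha\beta\,\|Y_0^{(m)}\|_{L^r}+\beta f_{\theta^*}(0)+C.
\]
These norms are thus bounded in $m$, and $\E\tilde Y_0^r<\infty$ by Fatou's lemma.

\end{document}
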